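# The Algebraic Limits of Determining the Handicap of a Sufficient Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Väliaho gave a closed formula for the handicap $\hat\kappa$ of a sufficient matrix of order two, and reduced the case of order $n$ to a list of equations of degree at most $n$. We determine how far the formula can be extended and how far the list can be simplified. A number $\theta>1$ equals $1+4\hat\kappa(A)$ for some rational sufficient matrix $A$ if and only if it is a totally positive algebraic number, and we find the least order of such an $A$ exactly. Consequently the handicaps of rational matrices are expressible by radicals up to order five, but in general not beyond. We show that each of the $4^n-2\cdot3^n+2^n$ equations for **P**-matrices is irreducible when the entries are indeterminates, and is the only one to yield the handicap on some open set. Finally, for every even $n\geqslant4$, the handicap optimized over row scalings can be arbitrarily large and have degree at least $2^{n/2}$, while vanishing on all proper principal submatrices of all principal pivotal transforms.

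## 1. INTRODUCTION

Sufficient matrices were introduced by Cottle, Pang, and Venkateswaran [4] in their study of the linear complementarity problem. For $A\in\mathbb R^{n\times n}$, $x\in\mathbb R^n$, and $t\geqslant 1$, put

$$
G_t(A,x):=\sum_{i=1}^n\varphi_t\big(x_i(Ax)_i\big),\qquad \varphi_t(s):=\max\{s,ts\}.
$$

By [8, 9, 14], $A$ is sufficient exactly when $G_t(A,\cdot)\geqslant0$ for some $t\geqslant 1$. We denote the least such $t$ by $\tau(A)$. The *handicap* $\hat\kappa(A)$ is given by

$$
\tau(A)=1+4\hat\kappa(A).
$$

It governs the complexity bounds of interior point methods [9, 11].

Väliaho [15] expressed $\tau(A)$ by square roots for $n=2$. For general $n$ he gave a recursive method, which runs through the principal submatrices of the principal pivotal transforms of $A$ and solves numerically a family of equations of degree at most $n$.

Later work has concerned mainly the size of the handicap and its approximation. De Klerk and E.-Nagy [5] showed that it can be exponential in the encoding length of $A$. E.-Nagy and Végh [6] proved an exponential upper bound. They also introduced the *optimized handicap*, which corresponds to

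$$
\tau^*(A):=\inf\{\tau(DA)\mid D\text{ is a positive diagonal matrix}\}.
$$

Ma, Végh, and Vladu [11] characterized the handicap by a supremum of operator norms and proved that it is hard to approximate within a certain constant factor. They note that Väliaho's method is still the best one known for computing it. To our knowledge, it has not been determined which numbers are handicaps of rational matrices, for which orders a formula in radicals exists, or whether all the equations of the method are needed. We settle these three questions.

Sections 2 and 3 set up the equations and locate their roots. Section 4 contains the main result, a complete description of the handicaps of the rational sufficient matrices of each order. The order required for a value $\theta=\tau(A)>1$ is determined by the position of $\theta$ among its conjugates and, in one case, by whether its norm is a square. We also exhibit an integer matrix of order six whose handicap is not expressible by radicals. In Section 5 we prove that none of the equations can be omitted or factored. In Section 6 we show that, for even $n\geqslant 4$, the optimized handicap may have exponential degree and cannot be bounded in terms of its values on the smaller matrices used in the recursion.

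## 2. PRELIMINARIES

We write $N=\{1,\dots,n\}$, denote submatrices by $A_{RS}$ and coordinate vectors by $e_i$, and use the Euclidean norm and the matrix norm induced by it. The terms positive definite (pd) and positive semidefinite (psd) refer to the quadratic form of a matrix and do not imply symmetry. The numbers $x_i(Ax)_i$ are called the *products* of $x$. The class of matrices with positive principal minors is denoted by **P**.

The principal pivotal transform $\mathscr P_TA$ arises from $y=Ax$ by exchanging $x_T$ and $y_T$, where $A_{TT}$ is nonsingular. We call $C=(\mathscr P_TA)_{JJ}$ a *pivotal submatrix* of $A$. The vectors $v\in\mathbb R^J$ correspond linearly and bijectively to the vectors $x\in\mathbb R^n$ satisfying

$$
x_i=0\quad(i\notin J\cup T),\qquad (Ax)_i=0\quad(i\in T\setminus J).\tag{2.1}
$$

Under this correspondence $v_i(Cv)_i=x_i(Ax)_i$ for $i\in J$, and the other products of $x$ vanish.

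**THEOREM 2.1** [7]. *A matrix belongs to* **P** *if and only if every nonzero vector has a positive product.*

In particular, pivotal submatrices of **P**-matrices are **P**-matrices.

**THEOREM 2.2** [15, Theorems 2.3, 3.3, 4.1, 6.2, and Remark 2.1]. *Let $A\in\mathbb R^{n\times n}$ be sufficient.*

(i) *Every principal pivotal transform of $A$ has the same handicap as $A$.*

(ii) *If $n\geqslant3$ and $A\notin\mathbf P$, then $\tau(A)=\tau(C)$ for some pivotal submatrix $C$ of order $n-1$.*

(iii) *If $n=2$, $A\notin\mathbf P$, and $\tau(A)>1$, then $\tau(A)=\max\{|a_{12}/a_{21}|,|a_{21}/a_{12}|\}$.*

(iv) *The function $\tau$ is continuous on* **P**. *If $A\in\mathbf P$ and $\tau(A)>1$, then $G_{\tau(A)}(A,x)=0$ for some $x\ne0$.*

A vector as in (iv) will be called *extremal*. The next observation allows us to certify the handicap of a matrix that we construct.

**LEMMA 2.1.** *Let $t>1$, and let $E$ be a diagonal matrix with diagonal elements in $[1,t]$. Then $G_t(A,x)\geqslant x^TEAx$ for all $x$. Hence, if $EA$ is psd, then $\tau(A)\leqslant t$. If, in addition, $G_t(A,x)=0$ for some $x$ with a positive product, then $\tau(A)=t$.*

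*Proof.* We have $\varphi_t(s)\geqslant cs$ for all $c\in[1,t]$. If $x$ has a positive product, then $G_t(A,x)$ is strictly increasing in $t$. ∎

The *conjugates* of an algebraic number are the complex roots of its minimal polynomial over $\mathbb Q$, and its *norm* is their product. The number is *totally positive* if all its conjugates are real and positive.

We shall use two standard facts about nondegenerate rational quadratic forms. A form in $d$ variables that vanishes on a rational subspace of dimension $k$ is rationally equivalent to $X_1Y_1+\dots+X_kY_k$ plus a form in $d-2k$ further variables. A binary form whose determinant is the negative of a square is a product of two rational linear forms.

## 3. BASIC THEORY

Let the rows and columns of $B$ be indexed by $R\cup S$, where $R$ and $S$ are disjoint and nonempty, and let $m=\min\{|R|,|S|\}$. Let $E(t)$ be the diagonal matrix with elements $1$ on $R$ and $t$ on $S$, and define

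$$
H(B,t):=E(t)B+B^TE(t)=H_0+tH_1.
$$

This is the matrix of [15, (5.8)]. We have

$$
x^TH_0x=2\sum_{i\in R}x_i(Bx)_i,\qquad x^TH_1x=2\sum_{i\in S}x_i(Bx)_i.\tag{3.1}
$$

Since $\operatorname{rank}H_0\leqslant2|R|$ and $\operatorname{rank}H_1\leqslant2|S|$, the polynomial $\det H(B,t)$ is divisible by $t^{|S|-m}$ and has degree at most $|S|+m$.

A *pattern* is a triple $\pi=(R,S,T)$ of disjoint subsets of $N$ with $R,S\neq\varnothing$. There are $4^n-2\cdot3^n+2^n$ patterns. For $A\in\mathbf P$ we put

$$
A_\pi:=(\mathscr P_TA)_{R\cup S,R\cup S},\qquad m_\pi:=\min\{|R|,|S|\},
$$

$$
f_\pi(A,t):=t^{m_\pi-|S|}\det H(A_\pi,t).
$$

Thus $f_\pi$ is a polynomial in $t$ of degree at most $2m_\pi$. Its coefficients are rational functions of $A$ whose denominators are powers of $\det A_{TT}$.

The following theorem is in essence the basis of the method in [15, Section 5]. We prove it in the form that we need.

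**THEOREM 3.1** (Cf. [15]). *Let $A\in\mathbf P$ and $\theta=\tau(A)>1$. There is a pattern $\pi$ such that $f_\pi(A,\theta)=0$ and $H(A_\pi,\theta+\epsilon)$ is pd for all small $\epsilon>0$.*

*Proof.* Choose an extremal vector $x$ with as few nonzero products as possible. Let $R$ and $S$ be the index sets of its negative and positive products. Both are nonempty, by Theorem 2.1 and the equation $G_\theta(A,x)=0$. Put

$$
T=\{i\notin R\cup S\mid (Ax)_i=0\},\qquad B=A_\pi,\qquad z=x_{R\cup S}.
$$

By (2.1), $G_\theta(B,\cdot)\geqslant0$ and $G_\theta(B,z)=0$. By the choice of $x$, every nonzero $v$ with $G_\theta(B,v)=0$ has only nonzero products.

Let $H=H(B,\theta)$. For $v$ near $z$ we have $2G_\theta(B,v)=v^THv$. This quadratic form therefore has a local minimum at $z$, so $H$ is psd and $Hz=0$.

Suppose that $Hw=0$ for some $w$ independent of $z$. Some component of $z+\lambda w$ vanishes for a suitable real $\lambda$. Hence we can choose $\lambda$ of least absolute value such that a product of $z+\lambda w$ vanishes. The products of this vector are nonpositive on $R$ and nonnegative on $S$. Thus $G_\theta(B,z+\lambda w)=0$, a contradiction.

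So $z$ spans the null space of $H$. Since $z^TH_1z>0$, the matrix $H+\epsilon H_1$ is pd for small $\epsilon>0$. ∎

The roots are located by the classical device of counting inertia in a definite pencil; see [12] for an account.

**THEOREM 3.2.** *Assume that $H(B,t_0)$ is pd for some $t_0>0$, and let $m=\min\{|R|,|S|\}$.*

(i) *All nonzero complex roots of $\det H(B,t)$ are real and positive. At most $m$ of them are less than $t_0$, and at most $m$ are greater than $t_0$.*

(ii) *If $|R|=|S|=m$ and $\det H(B,t)$ has degree $2m$, then the product of its roots is $(\det B_{RS}/\det B_{SR})^2$.*

*Proof.* (i) Because $H_0+t_0H_1$ is pd, one real congruence takes $H_0$ to $\operatorname{diag}(\alpha_j)$ and $H_1$ to $\operatorname{diag}(\beta_j)$. By (3.1), the form of $H_0$ vanishes on the subspace $x_R=0$, which has codimension $|R|$. Hence at most $|R|$ of the $\alpha_j$ are positive and at most $|R|$ are negative. The same holds for the $\beta_j$ with $|S|$ in place of $|R|$.

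Since $\alpha_j+t_0\beta_j>0$, each of the $|R|+|S|$ pairs $(\alpha_j,\beta_j)$ contains a positive number. By the above count, each contains exactly one. A nonzero root has the form $-\alpha_j/\beta_j$ with $\alpha_j\beta_j\ne0$, and is therefore positive. It is less than $t_0$ if $\alpha_j<0<\beta_j$, and greater than $t_0$ if $\beta_j<0<\alpha_j$. Each alternative occurs at most $m$ times.

(ii) The $SS$ block of $H_0$ and the $RR$ block of $H_1$ vanish. Hence $\det H_0=(-1)^m(\det B_{RS})^2$ and $\det H_1=(-1)^m(\det B_{SR})^2$. The product of the roots is $\det H_0/\det H_1$. ∎

## 4. HANDICAPS OF RATIONAL SUFFICIENT MATRICES

We now show that Theorem 3.2 accounts for all restrictions on the handicap of a rational matrix.

The construction uses scaled trace forms, a standard tool for prescribing the eigenvalues of rational symmetric matrices; for that problem see Krakowski [10] and Bender [2]. It is also classical that the coefficient of the highest power of a generator yields a split form; see e.g. [3]. Here we must control two forms simultaneously and also prescribe their signs. This is achieved by the choice of the generator $\omega$ below.

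**THEOREM 4.1.** *Let $g\in\mathbb Q[t]$ be monic of degree $2m$, with roots $0<\theta_1<\dots<\theta_{2m}$ and $\theta_m>1$. Let $R,S$ be a partition of $N$ with $\min\{|R|,|S|\}=m$. Assume that $g(0)$ is a rational square or that $|R|>|S|$. Then there is a rational* **P**-*matrix $B$ of order $n$ such that:*

(i) *$H(B,\theta_m)$ is psd, and its null space is spanned by a vector $z$ whose products are negative on $R$ and positive on $S$;*

(ii) *$\det H(B,t)$ is a nonzero constant multiple of $t^{|S|-m}g(t)$;*

(iii) *$\tau(B)=\theta_m$.*

*Proof.* We proceed in four steps.

*Step 1: two rational forms.* Let $L=\mathbb Q[t]/(g)$, and let $\vartheta\in L$ be the class of $t$. For $v\in L$ write $v_j=v(\theta_j)$. These values are coordinates on $L\otimes\mathbb R=\mathbb R^{2m}$, in which $L$ is dense. As all $\theta_j$ are positive, we can choose $u\in L$ so that $\omega:=\vartheta u^2$ satisfies

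$$
0<\omega_{m+1}<\omega_1<\omega_{m+2}<\omega_2<\dots<\omega_{2m}<\omega_m.\tag{4.1}
$$

Then $u$ is invertible, and $1,\omega,\dots,\omega^{2m-1}$ is a basis of $L$ over $\mathbb Q$. Let $\psi(v)\in\mathbb Q$ be the coefficient of $\omega^{2m-1}$ in $v$. Lagrange interpolation gives

$$
\psi(v)=\sum_{j=1}^{2m}\lambda_jv_j,\qquad \lambda_j=\prod_{k\ne j}(\omega_j-\omega_k)^{-1}.
$$

By (4.1), $\lambda_j>0$ for $j\leqslant m$ and $\lambda_j<0$ for $j>m$. Define the nondegenerate rational forms

$$
Q_+(v)=\psi(v^2),\qquad Q_-(v)=-\psi(\vartheta v^2).
$$

They satisfy

$$
tQ_+(v)+Q_-(v)=\sum_{j=1}^{2m}\lambda_j(t-\theta_j)v_j^2.\tag{4.2}
$$

*Step 2: writing the forms as sums of products.* The form $Q_+$ vanishes on the span of $1,\omega,\dots,\omega^{m-1}$. So it is a sum of $m$ products of two rational linear forms, and its determinant is $(-1)^m$ modulo squares.

Since $Q_-(uv)=-\psi(\omega v^2)$, the form $Q_-$ vanishes on the span of the $m-1$ elements $u\omega^k$, $0\leqslant k\leqslant m-2$. So it is a sum of $m-1$ products and a binary form $Q_0$. Multiplication by $-\vartheta$ has determinant $g(0)$, whence $\det Q_-=g(0)\det Q_+$. It follows that $\det Q_0=-g(0)$ modulo squares. As $g(0)>0$, in suitable rational coordinates

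$$
Q_0=c_1\xi_1^2-c_2\xi_2^2,\qquad c_1,c_2>0.
$$

Let $V=L\oplus\mathbb Q^{n-2m}$, with new coordinates $w_k$. Define forms on $V$ by

$$
(q_R,q_S)=\begin{cases}\big(Q_-+c_2\sum_k w_k^2,\ Q_+\big)&\text{if }|R|>|S|,\\[2pt] \big(Q_-,\ Q_++\sum_k w_k^2\big)&\text{otherwise.}\end{cases}
$$

If $g(0)$ is a square, then $Q_0$ is a single product. If $|R|>|S|$, then

$$
Q_0+c_2w_1^2=c_1\xi_1\cdot\xi_1+c_2(w_1-\xi_2)(w_1+\xi_2)
$$

is a sum of two products. Each remaining square counts as one product. Under either hypothesis we obtain rational linear forms $X_i,Y_i$ on $V$, $i\in N$, such that

$$
q_R=\sum_{i\in R}X_iY_i,\qquad q_S=\sum_{i\in S}X_iY_i.\tag{4.3}
$$

By (4.2), $tq_S+q_R$ is pd on $V\otimes\mathbb R$ for $\theta_m<t<\theta_{m+1}$. For $t=\theta_m$ it is psd, and its null space is spanned by the real vector $\hat v$ with $\hat v_m=1$ and all other coordinates zero. Moreover,

$$
q_S(\hat v)=\lambda_m>0,\qquad q_R(\hat v)=-\theta_m\lambda_m<0.
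$$

*Step 3: adjusting the signs.* For any nonsingular $C$, replacing $(X_S,Y_S)$ by $(CX_S,C^{-T}Y_S)$ preserves (4.3). Let $\xi=X_S(\hat v)$ and $\eta=Y_S(\hat v)$, so that $\xi^T\eta>0$. There is a real nonsingular $C$ that maps $\xi$ to the all-ones vector $\mathbf 1$ and maps $\eta^\perp$ onto $\mathbf 1^\perp$. Then $C^{-T}\eta$ is a positive multiple of $\mathbf 1$. A nearby rational $C$ thus makes $X_i(\hat v)Y_i(\hat v)>0$ for all $i\in S$. In the same way we make $X_i(\hat v)Y_i(\hat v)<0$ for all $i\in R$.

*Step 4: the matrix.* If $X_i(v)=0$ for all $i\in N$, then $q_R(v)=q_S(v)=0$. This forces $v=0$, because a combination of these forms is pd. Hence $X:V\to\mathbb Q^n$ is bijective. Put $B=YX^{-1}$. Then

$$
x^TH(B,t)x=2(tq_S+q_R)(X^{-1}x).
$$

This gives (i) with $z=X\hat v$, and (ii) follows from (4.2). Since $E(t)B$ is pd for some $t>0$, Theorem 2.1 shows that $B\in\mathbf P$. Finally, (i) and Lemma 2.1 give (iii). ∎

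Let $\theta>1$ be a totally positive algebraic number. Let $a$ be the number of its conjugates that are at most $\theta$, counting $\theta$ itself, and let $b$ be the number that exceed $\theta$. Define

$$
\nu(\theta):=\begin{cases}2a+1&\text{if }a=b\text{ and the norm of }\theta\text{ is not a rational square},\\ 2\max\{a,b\}&\text{otherwise.}\end{cases}
$$

**THEOREM 4.2.** *For a real number $\theta>1$ and an integer $n\geqslant2$, the following are equivalent:*

(i) *$\theta=1+4\hat\kappa(A)$ for some rational sufficient matrix $A$ of order $n$;*

(ii) *$\theta=1+4\hat\kappa(A)$ for some integer* **P**-*matrix $A$ of order $n$;*

(iii) *$\theta$ is a totally positive algebraic number and $\nu(\theta)\leqslant n$.*

*Proof.* Clearly (ii) implies (i).

Assume (i). By repeated use of Theorem 2.2(ii), we may replace $A$ by a rational matrix of order at most $n$ that has the same handicap and either belongs to **P** or has order two. If it does not belong to **P**, then $\theta$ is rational by Theorem 2.2(iii), and $\nu(\theta)=2$.

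Otherwise take $\pi$ from Theorem 3.1. Choose $t_0>\theta$ so that $H(A_\pi,t_0)$ is pd and $(\theta,t_0]$ contains no root of $\det H(A_\pi,t)$. This determinant is a nonzero rational polynomial vanishing at $\theta$. Hence $\theta$ is algebraic, and all its conjugates are nonzero roots of the determinant. By Theorem 3.2(i), $\theta$ is totally positive and

$$
2\max\{a,b\}\leqslant2m_\pi\leqslant|R|+|S|\leqslant n.
$$

If $a=b$ and $n=2a$, then $|R|=|S|=a$, and the determinant is a constant multiple of the minimal polynomial of $\theta$. The norm of $\theta$ is then a rational square by Theorem 3.2(ii). This proves (iii).

Assume (iii), and let $g_0$ be the minimal polynomial of $\theta$. There are two cases.

*Case I: $a=b$.* Apply Theorem 4.1 with $g=g_0$ and $|S|=m=a$. Take $|R|=a$ if the norm $g_0(0)$ is a square, and $|R|=a+1$ otherwise.

*Case II: $a\ne b$.* Let $m=\max\{a,b\}$. Adjoin to the roots of $g_0$ a further $|a-b|$ distinct rational numbers. Take them in $(0,\theta)$ if $a<b$ and in $(\theta,\infty)$ if $a>b$. The rational squares are dense in $(0,\infty)$, so the last number can be chosen to make the product of all $2m$ numbers a rational square. Now $\theta$ is the $m$th smallest of them. Apply Theorem 4.1, with $|R|=|S|=m$, to the polynomial having these roots.

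In both cases we obtain a rational **P**-matrix $B$ of order $\nu(\theta)$ with $\tau(B)=\theta$. A suitable positive integer multiple of $\operatorname{diag}(B,I)$ satisfies (ii). ∎

**EXAMPLE 4.1.** No rational sufficient matrix has $\tau(A)$ equal to $\sqrt2$, $(1+\sqrt5)/2$, or $\sqrt[3]2$. The least orders for $4-\sqrt7$, $3-\sqrt2$, and $3+\sqrt2$ are two, three, and four, respectively. The value $1.159464\ldots$ reported in [15, Example 5.1] is the smaller root of $32t^2-113t+88$. It has $a=b=1$ and norm $11/4$, so it belongs to the exceptional case in the definition of $\nu$.

**LEMMA 4.1.** *For every $m\geqslant1$ there is a monic $g\in\mathbb Q[t]$ of degree $2m$ whose roots are real and greater than one, whose Galois group is the symmetric group $S_{2m}$, and for which $g(0)$ is a square.*

*Proof.* There is a monic rational polynomial of degree $2m$ with real roots and group $S_{2m}$. Indeed, the usual conditions modulo three primes that force this group [16] are compatible, by weak approximation, with the open condition of having distinct real roots. After a rational translation, its roots $\gamma_j$ exceed one. Take $g=\prod_j(t-\gamma_j^2)$. ∎

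**COROLLARY 4.1.** *For $n\geqslant2$, the largest algebraic degree of the handicap of a rational sufficient matrix of order $n$ is $2\lfloor n/2\rfloor$. All these handicaps are expressible by radicals if and only if $n\leqslant5$.*

*Proof.* By Theorem 4.2, the degree $a+b$ is at most $2\lfloor n/2\rfloor$, which is at most four for $n\leqslant5$. For $m=\lfloor n/2\rfloor$, the $m$th smallest root of the polynomial in Lemma 4.1 has degree $2m$ and $\nu=2m$. Its Galois group is not solvable if $m\geqslant3$. ∎

**EXAMPLE 4.2.** We show that the handicap of

$$
A=\begin{bmatrix}I&U\\-I&I\end{bmatrix},\qquad U=\begin{bmatrix}3&1&0\\0&3&1\\0&0&3\end{bmatrix},
$$

is not expressible by radicals. With $R=\{1,2,3\}$ and $S=\{4,5,6\}$,

$$
x^TE(t)Ax=\|x_R\|^2+x_R^T(U-tI)x_S+t\|x_S\|^2.
$$

For $t>0$, this form is psd if and only if $\|U-tI\|\leqslant2\sqrt t$. It is indefinite for $t=1$ and pd for $t=3$. Hence $A\in\mathbf P$, and $\|U-s^2I\|=2s$ for some $s\in(1,\sqrt3)$.

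The matrix $U-s^2I$ is nonnegative, so there are nonnegative unit vectors $u,v$ with $(U-s^2I)v=2su$. For $x=(-su,v)$ we get $Ax=(su+s^2v,\ su+v)$. The products are nonpositive on $R$, and nonnegative and not all zero on $S$. Also $x^TE(s^2)Ax=0$. By Lemma 2.1, $\tau(A)=s^2$.

Reversing the order of the rows of $U-s^2I$ gives a nonnegative symmetric matrix, whose largest eigenvalue is $2s$. Its characteristic polynomial is $(\lambda-w)^2(\lambda+w)-\lambda$, where $w=3-s^2$. Hence $s\approx1.185$ is a root of

$$
h(s)=(s+3)^2(s-1)^2(s-3)(s+1)+2s.
$$

Modulo 3 we have $h=s(s^5+2s^4+2s^3+s^2+2)$. The quintic is irreducible modulo 3: it has no root, and its remainders on division by $s^2+1$, $s^2+s+2$, and $s^2+2s+2$ are $2s$, $2s+2$, and $s$.

A factorization of $h$ over $\mathbb Q$ would therefore give a root among $\pm3,\pm9,\pm27$, and there is none. So the Galois group of $h$ is transitive and contains a 5-cycle, and hence is doubly transitive. It is not solvable, because solvable primitive groups have prime power degree. Thus neither $s$ nor $\hat\kappa(A)=(s^2-1)/4$ is expressible by radicals.

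## 5. NECESSITY OF ALL THE EQUATIONS

By Theorem 3.1, the handicap of a **P**-matrix that is not psd is obtained from one of the equations $f_\pi(A,t)=0$. We show that this list cannot be simplified. Below, $\mathbb Q(A)$ and $\mathbb R(A)$ denote the fields of rational functions in $n^2$ indeterminate entries.

**THEOREM 5.1.** *Let $n\geqslant2$, and let $\pi=(R,S,T)$ be a pattern.*

(i) *As a polynomial in $t$, $f_\pi$ has degree $2m_\pi$, has Galois group $S_{2m_\pi}$ over $\mathbb Q(A)$, and is irreducible over $\mathbb R(A)$.*

(ii) *For every pattern $\pi'\ne\pi$, the polynomials $f_\pi$ and $f_{\pi'}$ are coprime over $\mathbb R(A)$.*

(iii) *There is a nonempty open set of* **P**-*matrices on which $\tau(A)>1$ and $f_\pi(A,\tau(A))=0$, while $f_{\pi'}(A,\tau(A))\ne0$ for all $\pi'\ne\pi$.*

*Proof.* Let $m=m_\pi$. Apply Theorem 4.1 on the index set $R\cup S$, with $g$ from Lemma 4.1, to obtain $B$, $z$, and $\theta=\theta_m$.

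(i) At $A=\operatorname{diag}(B,I)$ we have $A_\pi=B$, and $f_\pi$ specializes to a nonzero multiple of $g$. So $f_\pi$ has degree $2m$. The Galois group of a separable specialization of the same degree embeds in the generic group, which is therefore $S_{2m}$.

Clear the denominators of $f_\pi$ and remove the factors not involving $t$. The result is an irreducible polynomial in $\mathbb Q[A,t]$. Applying Theorem 4.1 with $g=\prod_{j=2}^{2m+1}(t-j^2)$ instead, we find a rational zero of this polynomial at which its derivative in $t$ is nonzero. Its irreducible factors over $\mathbb C$ are Galois conjugate up to constants, so all of them vanish at this zero. As the derivative is nonzero, there is only one factor. By Gauss's lemma, $f_\pi$ is irreducible over $\mathbb R(A)$.

(ii) Suppose that $f_\pi$ and $f_{\pi'}$ are not coprime. By (i) they are proportional. They then have the same roots at every **P**-matrix at which neither is the zero polynomial.

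Take $A=I+4e_ie_j^T$ with $i\ne j$. If $\{i,j\}\not\subset R\cup S$, then $A_\pi=I$ and $f_\pi$ is a nonzero monomial. Otherwise $f_\pi$ is a nonzero monomial times $E(t)_{jj}-4E(t)_{ii}$. Thus $f_\pi(A,\cdot)\neq0$, and it has the root $4$ exactly when $(i,j)\in R\times S$. Hence $\pi$ and $\pi'$ have the same $R$ and $S$.

Next take $i\in R$, $j\in S$, $k\notin R\cup S$, and $A=I+4e_ie_k^T+e_ke_j^T$. Then $A_\pi=I-4e_ie_j^T$ if $k\in T$, and $A_\pi=I$ otherwise. So $f_\pi(A,\cdot)\ne0$, and it has the root $4$ exactly when $k\in T$. Hence $\pi=\pi'$.

(iii) It suffices to find a nonempty open set on which $\tau(A)>1$ and $f_\pi(A,\tau(A))=0$. Indeed, the resultants of $f_\pi$ with the other $f_{\pi'}$ are nonzero rational functions by (ii), and we can remove their zeros. We may also assume that $T=\varnothing$. This is because $\mathscr P_T$ is a homeomorphism of **P** that preserves $\tau$, and $A_{(R,S,T)}=(\mathscr P_TA)_{(R,S,\varnothing)}$.

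Let $Z=N\setminus(R\cup S)$, and let $w$ be the indicator vector of $Z$. Put $\hat x=(z,0)$, scaled to unit length. Fix $c\in(1,\theta)$, and let $D(t)$ be the diagonal matrix with elements $1$ on $R$, $t$ on $S$, and $c$ on $Z$. Define

$$
A^0=\operatorname{diag}(B,I)+D(\theta)^{-1}(w\hat x^T-\hat xw^T).
$$

The matrix $D(\theta)A^0$ has the same quadratic form as $\operatorname{diag}(E(\theta)B,cI)$. This form is psd and vanishes only on the multiples of $\hat x$. Furthermore,

$$
A^0\hat x=(Bz,0)+c^{-1}w.\tag{5.1}
$$

Thus every nonzero vector has a positive product, and $A^0\in\mathbf P$. By Lemma 2.1, $\tau(A^0)=\theta$, and $\pm\hat x$ are the only extremal unit vectors.

Let $A$ be near $A^0$, let $t=\tau(A)$, and let $x$ be an extremal unit vector of $A$ with $x^T\hat x\geqslant0$. By continuity and compactness, $t\to\theta$ and $x\to\hat x$ as $A\to A^0$. Let $x'$ be obtained from $x$ by setting the components in $Z$ to zero, and put $q(v)=v^TD(t)Av$.

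For $A$ close enough to $A^0$, the products of $x$ and of $x'$ are negative on $R$ and positive on $S$. By (5.1), also $(Ax)_i\geqslant1/(2c)$ for $i\in Z$. Since

$$
\varphi_t(s)-cs\geqslant\min\{t-c,\ c-1\}\,|s|,
$$

there is a $\delta>0$, independent of $A$, such that

$$
G_t(A,x')=q(x'),\qquad G_t(A,x)\geqslant q(x)+\delta\|x-x'\|.
$$

The gradient of $v^TD(\theta)A^0v$ vanishes at $\hat x$. So for $A$ close enough to $A^0$, the gradient of $q$ has norm at most $\delta/2$ on the segment from $x$ to $x'$. Hence

$$
0\leqslant G_t(A,x')-G_t(A,x)\leqslant-\tfrac12\delta\|x-x'\|,
$$

and $x=x'$. It follows that $x_{R\cup S}$ is a local minimizer of the form of $H(A_\pi,t)$. This matrix is therefore singular, and $f_\pi(A,\tau(A))=0$ throughout a neighborhood of $A^0$. ∎

**COROLLARY 5.1.** *Let $n\geqslant2$. Among the nonzero real polynomials $\Phi(A,t)$ that satisfy $\Phi(A,\tau(A))=0$ for all* **P**-*matrices of order $n$ that are not psd, the least degree in $t$ is*

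$$
n\left(2^{2n-1}-\binom{2n}{n}\right).
$$

*Proof.* By Theorem 5.1(iii), the resultant of $\Phi$ and $f_\pi$ vanishes on an open set, and hence identically. By parts (i) and (ii) of that theorem, $\prod_\pi f_\pi$ divides $\Phi$ over $\mathbb R(A)$. Conversely, by Theorem 3.1, this product is an admissible $\Phi$ once its denominators are cleared. So the least degree is $\sum_\pi2m_\pi$.

We may sum over all $4^n$ triples of disjoint sets, because those with $R$ or $S$ empty contribute zero. Write $2m_\pi=|R|+|S|-\big||R|-|S|\big|$. The terms $|R|+|S|$ add up to $n2^{2n-1}$. The number of triples with $|R|-|S|=k$ is the coefficient of $u^k$ in $(u+2+u^{-1})^n$, namely $\binom{2n}{n+k}$. Finally, $\sum_k|k|\binom{2n}{n+k}=n\binom{2n}{n}$. ∎

**REMARK 5.1.** Interchanging $R$ and $S$ replaces the nonzero roots of $f_\pi$ by their reciprocals. Two patterns can therefore be handled with one determinant, as is done in [15]. Theorem 5.1 concerns the equations needed to describe $\tau$. It is not a lower bound on the running time of an algorithm that chooses among them adaptively.

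## 6. THE OPTIMIZED HANDICAP

E.-Nagy and Végh [6] solve sufficient linear complementarity problems in time polynomial in the input size and $\tau^*(A)$. It is natural to ask whether $\tau^*$ can also be found from smaller pivotal submatrices and equations of low degree.

Their Proposition 1.6 gives **P**-matrices of order three with $\tau^*$ arbitrarily large. These have property (i) below automatically, since every **P**-matrix of order at most two can be scaled to a pd matrix. For higher orders (i) is a real restriction.

**THEOREM 6.1.** *For every even $n\geqslant4$ and every $\Gamma>1$ there is an integer* **P**-*matrix $A$ of order $n$ such that:*

(i) *every pivotal submatrix of order less than $n$ becomes pd after a positive row scaling, and so has $\tau^*=1$;*

(ii) *$\tau^*(A)>\Gamma$;*

(iii) *$\tau^*(A)$ is an algebraic number of degree at least $2^{n/2}$.*

*Proof.* Let $n=2m$, and let $p_1,\dots,p_m$ be distinct primes. Choose a positive integer $K$ such that all the numbers $\theta_i:=K^2/(1+\sqrt{p_i})^2$ exceed $\Gamma$, and let $\gamma$ be their geometric mean. Put

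$$
B_i=\begin{bmatrix}1&K\\-(p_i-1)/K&1\end{bmatrix},\qquad B=\operatorname{diag}(B_1,\dots,B_m)\in\mathbf P.
$$

Direct calculation gives three facts:

(a) The quadratic form of $\operatorname{diag}(1,\theta_i)B_i$ is $(x_1+\sqrt{\theta_i}\,x_2)^2$.

(b) The matrix $\operatorname{diag}(1,K^2/(p_i-1))B_i$ is pd.

(c) For $B_i$, the vector $(-\sqrt{\theta_i},1)$ has the products $-\theta_i\sqrt{p_i}$ and $\sqrt{p_i}$.

Reading indices modulo $n$, call $2i$ and $2i+1$ *partners*, and denote the partner of $j$ by $j'$. For $M>0$ define

$$
A(M)=B+MW,\qquad W=\sum_{i=1}^m\big(e_{2i}e_{2i+1}^T-e_{2i+1}e_{2i}^T\big).
$$

Call a positive diagonal matrix $D=\operatorname{diag}(d_1,\dots,d_n)$ *balanced* if $d_j=d_{j'}$ for all $j$. Then $DW$ is skew-symmetric. The ratios $d_{2i}/d_{2i-1}$ of a balanced matrix can be any positive numbers with product one.

*Step 1: an upper bound.* Take a balanced $D$ with ratios $\theta_i/\gamma$. By (a) and Lemma 2.1, $\tau(DB)\leqslant\gamma$. Fix $t>\gamma$. Since $DB\in\mathbf P$, we have $G_t(DB,x)>0$ for all $x\neq 0$. We claim that the same holds for $DA(M)$ when $M$ is large.

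Otherwise there is a sequence $M\to\infty$ with unit vectors $x\to\bar x$ such that $G_t(DA(M),x)\leqslant0$. The products of $x$ are $\beta_j+\zeta_j$, where

$$
\beta_j=x_j(DBx)_j,\qquad \zeta_j=-\zeta_{j'}=\pm Md_jx_jx_{j'}.
$$

Thus

$$
0\geqslant G_t(DA(M),x)=\sum_j\beta_j+(t-1)\sum_j\max\{\beta_j+\zeta_j,0\}.
$$

The $\beta_j$ are bounded. So the $\zeta_j$ are bounded above, and hence bounded, because $\zeta_{j'}=-\zeta_j$. Therefore $\bar x_j\bar x_{j'}=0$ for all $j$. By the subadditivity of $\varphi_t$,

$$
G_t(DA(M),x)\geqslant\sum_{i=1}^m\varphi_t(\beta_{2i}+\beta_{2i+1}).
$$

In each pair one of the $\beta_j$ tends to zero, so the right side tends to $G_t(DB,\bar x)>0$. This contradiction proves the claim. Consequently $A(M)\in\mathbf P$ and $\tau^*(A(M))\leqslant t$ for all large $M$.

*Step 2: a lower bound.* Fix $i$, and let

$$
x_{2i-1}=-\sqrt{\theta_i},\qquad x_{2i}=1,\qquad x_{2i+1}=-\sqrt{p_i}/M,
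$$

with all other components zero. Since $n\geqslant4$, fact (c) shows that the only nonzero products of $x$ for $A(M)$ are $-\theta_i\sqrt{p_i}$ at $2i-1$ and $\sqrt{p_i}+p_i/M^2$ at $2i+1$. Hence every positive diagonal $D$ satisfies

$$
\tau(DA(M))\geqslant\frac{d_{2i-1}}{d_{2i+1}}\cdot\frac{\theta_i}{1+\sqrt{p_i}/M^2}.
$$

When these $m$ inequalities are multiplied, the $d_j$ cancel. Together with Step 1 this gives

$$
\lim_{M\to\infty}\tau^*(A(M))=\gamma>\Gamma.\tag{6.1}
$$

So (ii) holds for all large $M$.

*Step 3: the pivotal submatrices.* Fix $j$. Choose a balanced $D$ with $d_{2i}/d_{2i-1}=K^2/(p_i-1)$ for each of the $m-1$ blocks not containing $j$. The form $x^TDA(M)x=x^TDBx$ does not depend on $M$, and by (b) it is pd on the hyperplane $x_j=0$. As $M\to\infty$, the hyperplane $(A(M)x)_{j'}=0$ tends to $x_j=0$. So the form is pd on that hyperplane too when $M$ is large.

Thus, for large $M$, each of the $2n$ hyperplanes $x_k=0$ and $(A(M)x)_k=0$ carries a pd form $x^TDA(M)x$ with $D$ positive diagonal. If $C=(\mathscr P_TA(M))_{JJ}$ with $J\ne N$, then the subspace (2.1) lies in one of these hyperplanes. For the corresponding $D$, the matrix $D_{JJ}C$ is pd. This proves (i) for all large $M$.

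*Step 4: the degree.* The Galois group of $\mathbb Q(\sqrt{p_1},\dots,\sqrt{p_m})$ consists of the $2^m$ sign changes of the square roots. Every nontrivial change strictly decreases $\prod_i(1+\sqrt{p_i})^2$. So $\gamma^m$ has degree $2^m$, and $\gamma$ has degree at least $2^m$.

By quantifier elimination [1], the function $M\mapsto\tau^*(A(M))$ is semialgebraic and defined over $\mathbb Q$. Hence there is an irreducible $\Psi\in\mathbb Q[M,t]$ such that $\Psi(M,\tau^*(A(M)))=0$ for all large $M$. Divide this equation by the highest power of $M$ occurring in $\Psi$, and use (6.1). We find that the coefficient of that power, a nonzero rational polynomial in $t$, vanishes at $\gamma$. Therefore $\deg_t\Psi\geqslant2^m$.

By Hilbert's irreducibility theorem [13], there are arbitrarily large integers $M$ for which $\Psi(M,\cdot)$ is irreducible over $\mathbb Q$ and has degree $\deg_t\Psi$. For a sufficiently large such $M$, the integer matrix $KA(M)$ has properties (i)–(iii). ∎
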